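# Adaptivity Gap for Influence Maximization with Linear Threshold Model: An Excluded-Minor Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study influence maximization under the linear threshold model with full-adoption feedback and arbitrary edge weights. Tao, Wang and Yang bounded the adaptivity gap by a constant on in- and out-arborescences, and conjectured a constant bound on all graphs.

We determine the minor-closed classes of underlying graphs on which such a bound holds. They are exactly the classes that exclude a member of each of three explicit families: towers of ladders, towers of fans and towers of thetas. In particular, the gap is bounded on bi-directed forests, on cacti, on graphs of bounded pathwidth and on graphs with a feedback vertex set of bounded size. It is unbounded on outerplanar graphs, so the conjecture fails. Our upper bounds depend only on the excluded minors, but their constants are not optimized.

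## 1 Introduction

The *influence maximization problem* asks for $k$ seeds in a social network that activate as many vertices as possible in expectation. Its two standard diffusion models are the *independent cascade* (IC) and the *linear threshold* (LT) model [KKT03]. In the adaptive problem with *full-adoption feedback* [GK11], seeds are chosen one at a time, and the whole cascade of each seed is observed before the next choice. The *adaptivity gap* is the largest ratio between the adaptive and the non-adaptive optimum. It tells us whether observing the cascades is worth the effort.

For the IC model, the gap is bounded on arborescences [CP19, DPV23] and on bi-directed forests [AH26]. The LT model has an additional difficulty. A failed attempt to activate a vertex makes its other in-edges more likely to be live, so a seed can become more valuable over time. Tao, Wang and Yang [TWY23] paid for this effect with extra seeds and obtained the bound $4e^2/(e^2-1)$ on in-arborescences. They also observed the bound $2$ on out-arborescences, and conjectured a constant bound on all graphs. We ask which property of trees is responsible for these bounds, and how far it extends.

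### 1.1 Our Results

For an undirected graph $G$, let $AG_{\rm LT}(G)$ be the supremum of the gap over all budgets and all LT weights on the edges of $G$. Both directions of an edge may be used.

A *gadget of order $n$* has vertices $a_0,\dots,a_n,b_0,\dots,b_n$ and edges $a_ib_i$ for $1\le i\le n$. Its *root* is $a_0$ and its *outputs* are $b_1,\dots,b_n$. There are three types:

- a *ladder* also has the paths $a_0a_1\cdots a_n$ and $b_0b_1\cdots b_n$;
- a *fan* also has the edges $a_0a_i$ for $i\ge1$, and the path $b_0b_1\cdots b_n$;
- a *theta* also has the edges $a_0a_i$ and $b_0b_i$ for $i\ge1$.

A *tower of order $n$ and depth $0$* is a single vertex, its root. A tower of depth $d+1$ consists of a gadget of order $n$ and $n$ disjoint towers of depth $d$, with an edge from $b_i$ to the root of the $i$-th one. Its root is $a_0$. Let $\mathsf L_n$, $\mathsf F_n$ and $\mathsf T_n$ be the towers of order and depth $n$ that use only ladders, only fans and only thetas.

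**Theorem 1.** *For every $n$ there is a constant $C(n)$ such that $AG_{\rm LT}(G)\le C(n)$ whenever $G$ has none of $\mathsf L_n,\mathsf F_n,\mathsf T_n$ as a minor.*

**Theorem 2.** *If a minor-closed class contains all $\mathsf L_n$, all $\mathsf F_n$, or all $\mathsf T_n$, then $AG_{\rm LT}$ is unbounded on it. This holds even for acyclic influence graphs and for policies that seed in two batches.*

Each tower is a minor of the next one in its family, so the two theorems give a dichotomy.

**Corollary 3.** *$AG_{\rm LT}$ is bounded on a minor-closed class if and only if, for some $n$, the class contains none of $\mathsf L_n,\mathsf F_n,\mathsf T_n$.*

**Table 1.** The LT adaptivity gap with full-adoption feedback.

| Graph family | Adaptivity gap | Source |
|---|---|---|
| In-arborescences | $\le 4e^2/(e^2-1)$ | [TWY23] |
| Out-arborescences | $\le 2$ | [CP19, TWY23] |
| Forests and cacti, with arcs in both directions | $O(1)$ | Theorem 1 |
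| Pathwidth at most $w$ | $O_w(1)$ | Theorem 1 |
| Feedback vertex set of size at most $w$ | $O_w(1)$ | Theorem 1 |
| No cycle longer than 5 | $O(1)$ | Theorem 1 |
| No cycle longer than 6 | unbounded | Theorem 2 |
| Outerplanar graphs | unbounded | Theorem 2 |

To verify the new rows, note that every large tower has a 6-cycle, a block that is neither an edge nor a cycle, many disjoint cycles, and a large complete binary tree as a minor. On the other hand, $\mathsf L_n$ is outerplanar, and every cycle of $\mathsf T_n$ has length 6.

The last two rows refute Conjecture 1 of [TWY23]. On the classes with bounded gap, Theorem 1 shows that the non-adaptive greedy algorithm of [KKT03] is a constant-factor approximation to the optimal *adaptive* policy.

### 1.2 Related Works

Chen, Peng, Schoenebeck and Tao [CPST22] proved that the gap is unbounded for general submodular diffusion, and listed the LT case as open. For the IC model on $N$ vertices, de Azevedo and Hennebelle [AH26] proved the bound $O(\log N/\log\log N)$ and asked about the LT model. They first remove vertices of large influence, and our Lemma 5 uses a fractional form of that idea. Lemma 10 develops the idea of [TWY23] that increased edge probabilities can be traded for extra seeds. Fujii and Sakaue [FS19] used such increases to show that the adaptive submodularity ratio of the LT model can be arbitrarily small. Our gadgets exploit the same effect.

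On the graph-theoretic side, Lemma 13 adapts arguments of Groenland, Joret, Nadara and Walczak [GJNW23]. Our width of a vertex set is a variant of the focused pathwidth of [HLMR24]. Lemma 14 is in the spirit of known results on 2-connected graphs of large pathwidth [HJMW20].

## 2 Preliminaries

### 2.1 Linear Threshold Model

An influence graph on $G=(V,E)$ has a weight $p_{u,v}\ge0$ for each ordered pair of adjacent vertices, with $\sum_up_{u,v}\le1$. We use the live-edge form of the model [KKT03]. Each vertex $v$ independently draws a *pointer*, which is $u$ with probability $p_{u,v}$ and is empty with the remaining probability. The *walk* of $v$ starts at $v$ and follows pointers until there is none or a vertex would be repeated. A seed set $S$ activates $v$ exactly when this walk meets $S$.

We give each vertex a *prize* $c_v\ge0$; the original problem has $c\equiv1$. Write
$$h(S,v)=\Pr[\text{the walk of }v\text{ meets }S],\qquad \sigma(S)=\sum_vc_vh(S,v).$$
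The *influence* $\sigma$ is monotone and submodular.

### 2.2 Adaptivity Gap

Let $\mathrm{OPT}_N$ be the maximum of $\sigma(S)$ over $|S|\le k$. Let $\mathrm{OPT}_A$ be the largest expected prize collected by a policy that chooses $k$ seeds in sequence and sees the set reachable from each. Then $AG_{\rm LT}(G)$ is the supremum of $\mathrm{OPT}_A/\mathrm{OPT}_N$ over all weights and budgets, with unit prizes. We also use the non-adaptive profit at price $\lambda>0$,
$$N_\lambda=\max_S\,(\sigma(S)-\lambda|S|).$$

### 2.3 Runs and Tame Graphs

To argue about subgraphs, we also allow the pointer of $v$ to be one of finitely many *ports* of $v$, each with its own probability. A walk stops at a port. An *instance* consists of weights, ports and prizes. A *run* is an adaptive sequence of boundedly many steps of three kinds:

- *seed* an inactive vertex $x$, which activates it;
- *probe* a port of an inactive vertex $x$, which activates $x$ if its pointer is that port;
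- *discard* a prize.

Seeds and probes are *moves* with *origin* $x$. If $x$ becomes active, so does every inactive vertex whose walk meets $x$. That part of its walk is its *activation path*. The *gain* of the move is the total undiscarded prize of the newly active vertices, which we call *collected*. A run may use independent randomness and sees the pointers of all active vertices. Thus every adaptive policy is a run.

A cascade can be carried out by *tests*, in any order. A test asks whether an inactive vertex points to a given active neighbor. Given the history, the pointers of the inactive vertices are independent, each conditioned on its failed tests and probes. Between moves they form the *residual instance*, whose quantities we write with hats. We put $\hat h(S,v)=0$ if $v$ is active.

A run induces a run on any induced subgraph. Edges from outside become ports, pointers outside serve as independent randomness, and pending tests inside the subgraph are done first.

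Throughout, $\Gamma$ is the expected total gain, $\kappa$ is the expected number of seeds, and $J$ is the expected gain of the probes.

**Definition 4.** A graph is *$C$-tame*, where $C\ge1$, if $\Gamma\le C(\kappa+J)$ for every run on every instance in which $\sigma(x)\le1$ for all vertices $x$.

Induced subgraphs and disjoint unions of $C$-tame graphs are $C$-tame.

## 3 Adaptivity Gap for Graphs without Large Towers

We prove Theorem 1. The key is that tameness survives gluing along a path (Lemma 8) and a restricted kind of gluing along a tree (Lemma 11). We then show that boundedly many rounds of these operations build every graph without large towers.

### 3.1 Basic Estimates

Suppose each move is declared in advance to be *counted* or *charged*, with all seeds counted. Let $\kappa$ now be the expected number of counted moves that activate their origin, and $J$ the expected gain of the charged moves.

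**Lemma 5.** *On a $C$-tame graph, every such run on every instance satisfies $\Gamma\le C_1(N_\lambda+\lambda\kappa+J)$ for all $\lambda>0$, where $C_1=96C^2$.*

*Proof.* A second run can activate extra vertices and otherwise imitate a given run. It skips moves whose origin is already active, since the pointers it has seen determine their outcome. Its total gain is at least that of the given run, and each imitated move activates only vertices that the original move activates.

First suppose that all probes are charged. For $y\in[0,1]^V$, let $S_y$ contain each $x$ independently with probability $y_x$. Let $m_x(y)$ be the expected prize of the vertices whose walk meets $x$ before any vertex of $S_y\setminus\{x\}$. Apply Brouwer's theorem to the map that sends $y_x$ to $y_x+m_x(y)-2\lambda$, truncated to $[0,1]$. At a fixed point,
$$m_x\le2\lambda\ \text{ if }y_x<1,\qquad m_x\ge2\lambda\ \text{ if }y_x>0.$$
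Hence $s:=\mathbf E\,\sigma(S_y)=\sum_xy_xm_x\ge2\lambda\sum_xy_x$, and so $s\le2N_\lambda$.

Override the pointer of each $x$ by a new port with probability $y_x$. Delete the vertices with $y_x=1$, turning their out-edges into ports. All influences are now at most $2\lambda$. Probe all new ports, and then imitate the given run. The initial probes and the deleted vertices together have expected prize $s$. By tameness, with $C_0=4C$,
$$\Gamma\le s+C(2\lambda\kappa+J+s)\le C_0(N_\lambda+\lambda\kappa+J).$$

In general, imitate the run, but replace a counted probe at $x$ by seeding $x$ whenever $\hat\sigma(x)>2C_0\lambda$. If this happens $\nu$ times in expectation, the new run has gain $\Gamma'\ge2C_0\lambda\nu$. Every other counted probe has expected gain at most $2C_0\lambda$ times its success probability. The first case gives
$$\Gamma'\le C_0(N_\lambda+\lambda\kappa+\lambda\nu+J+2C_0\lambda\kappa).$$
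Since $C_0\lambda\nu\le\Gamma'/2$, the claim follows. ∎

The next lemma says that a move reveals little about a vertex unless it has a good chance of activating it.

**Lemma 6.** *Fix a set $P$ and a vertex $v$. Let $B$ and $B'$ be the values of $\hat h(P,v)$ before and after a move, and let $g$ be the probability that the move activates $v$. Given the history before the move,*
$$B-g\le\mathbf EB'\le B,\qquad\mathbf E(B'-B)^2\le3Bg.$$

*Proof.* The value $\mathbf EB'$ is the probability that the walk of $v$ meets $P$ and $v$ remains inactive. This gives the first claim.

During the move, regard the probed port, if any, as active, and the probe as a test. Let $X$ be the conditional probability that the walk meets $P$ strictly before anything active. Let $W$ be the conditional probability that it meets $P$ or something active. Initially $X\le B$ and $W\le B+g$. At the end $XW=B'^2$.

Under a test, $W$ is a martingale and $X$ is a supermartingale. Couple the two outcomes of a test at $w$ by using the same pointers elsewhere. They can differ only for a walk that reaches $w$ without having met $P$ or an active vertex. On success, that walk counts for $W$ and not for $X$. So success gives the larger $W$ and the smaller $X$, and $XW$ is a supermartingale.

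Thus $\mathbf EB'^2\le B(B+g)$. Together with $\mathbf EB'\ge B-g$, this proves the second claim. ∎

For $\mu>0$, put $\psi_\mu(s)=s\ln(s/\mu)-s+\mu$ if $s\ge\mu$, and $\psi_\mu(s)=0$ otherwise. This function is convex and nondecreasing. It satisfies $\psi_\mu(s)\ge(\ln K-1)s$ for $s\ge K\mu$ and $K>e$. Using $\ln r\le r-1$, we also have
$$\psi_\mu(s')\le\psi_\mu(s)+\psi_\mu'(s)(s'-s)+\frac{(s'-s)^2}{\max(s,\mu)}.\tag{1}$$
Let $\gamma_v$ be the probability that $v$ is collected.

**Lemma 7.** *Let $K>e$, and* retire *the pair $(P,v)$ as soon as $\hat h(P,v)>Kh(P,v)$ between moves. The probability that $v$ is collected after retirement, along a path meeting $P$, is at most $3\gamma_v/(\ln K-1)$.*

*Proof.* We may assume $\mu=h(P,v)>0$. Stop at retirement or when the prize of $v$ is discarded. By Lemma 6 and (1), each move raises $\psi_\mu(\hat h(P,v))$ by at most $3g$ in expectation. Its expected stopped value is therefore at most $3\gamma_v$. At retirement, the conditional probability of the event in question is at most $\hat h(P,v)\le\psi_\mu(\hat h(P,v))/(\ln K-1)$. ∎

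### 3.2 Gluing along a Path

A set $S\subseteq V(H)$ has *width at most $t$* if $H$ has a path decomposition in which every bag contains at most $t$ vertices of $S$, and every vertex outside $S$ lies in exactly one bag.

**Lemma 8.** *If $S$ has width at most $t$ and $H-S$ is $C$-tame, then $H$ is $C'$-tame, where $C'$ depends only on $C$ and $t$.*

*Proof.* We use induction on $t$; the case $t=0$ is trivial. Fix an instance with all influences at most 1. Let the bags be $W_1,W_2,\dots$, and put $Y_i=W_i\cap S$.

Set $i_1=1$. Let $i_{j+1}$ be the first index after $i_j$ such that
$$h(y,y'),\ h(y',y)\le\frac1{4t}\qquad\text{for all }y\in Y_{i_j},\ y'\in Y_{i_{j+1}}.$$
If there is none, let $i_{j+1}$ be one more than the last index, and stop. Put $Z_j=Y_{i_j}$ and $V_j=\bigcup_{i_j\le i<i_{j+1}}W_i$, with empty sets for indices out of range. Consecutive sets $Z_j$ are disjoint, so each vertex lies in at most two of the $V_j$, and these are consecutive.

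Suppose $i_{j+1}-1>i_j$. Then some pair, with one vertex in $Z_j$ and the other in $Y_{i_{j+1}-1}$, has $h(y,y')>1/(4t)$. Given that the walk of $y'$ reaches $y$ along a path $P$, the expected prize activated by $y$ is $\sigma(P)$. Averaging over $P$ gives a path $P_j$ between $y$ and $y'$ with $\sigma(P_j)\le4t$. If $i_{j+1}-1=i_j$, put $P_j=\emptyset$. Define
$$X_j=Z_j\cup(P_j\cap V_j),\qquad X=\bigcup_jX_j.$$
Then $\sigma(X_j)\le5t$, and $X$ meets every nonempty $Y_i$. By induction, $H-X$ is $C''$-tame for a constant $C''$.

Let $\ell(v)$ be the least $j$ with $v\in V_j$. Let $\sigma_j$ be the influence that counts only the prizes with $\ell(v)=j$. A walk from such a vertex that meets $X$ must meet $X_{j-2}\cup\dots\cup X_{j+2}$. Hence $\sigma_j(X)\le25t$.

For $d\ge2$, put $P_{j,d}=Z_{j-d}\cup Z_{j+d}$. A walk from such a vertex to $Z_{j+d}$ makes its first visits to $Z_{j+2},\dots,Z_{j+d}$ in this order. Splitting it at these visits gives $\sigma_j(Z_{j+d})\le t\,4^{2-d}$. The same holds for $Z_{j-d}$, so
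$$\sigma_j(P_{j,d})\le32t\,4^{-d}.$$

Fix $D\ge4$. For each $v$, apply Lemma 7 to $(X,v)$ with $K=2^D$, and to $(P_{\ell(v),d},v)$ with $K=2^d$ for $d=D,2D,4D,\dots$. The expected gain through retired pairs is at most $27\Gamma/D$.

Consider an activation path from a seed $x$ to $v$ that meets $X$. If $|\ell(x)-\ell(v)|\le D$, assign it to $(X,v)$. Otherwise choose $d$ with $d<|\ell(x)-\ell(v)|\le2d$, and assign it to $(P_{\ell(v),d},v)$; the path meets this set. The expected gain of one seed along paths assigned to unretired pairs is at most
$$C_D=(2D+1)2^D\cdot25t+\sum_d2d\cdot2^d\cdot32t\,4^{-d}<\infty.$$
So the expected gain $\Gamma_X$ of seeds along paths meeting $X$ is at most $C_D\kappa+27\Gamma/D$.

The run induced on $H-X$ has probe gain at most $J+\Gamma_X$. Hence $\Gamma\le(C''+1)(\kappa+J+\Gamma_X)$. Taking $D\ge54(C''+1)$ completes the proof. ∎

### 3.3 Gluing along a Tree

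A *gated partition* of $H$ divides its vertices into *classes* arranged in a rooted tree. Let $D_\alpha$ be the union of the class $\alpha$ and its descendants. Each non-root class must have a *gate* $z_\alpha$ in its parent class such that every edge leaving $D_\alpha$ ends at $z_\alpha$. The *terminals* of $\alpha$ are the gates of its children. Put $H_\alpha=H[\alpha\cup\{z_\alpha\}]$, or $H_\alpha=H[\alpha]$ for the root.

An *$A$–$Q$ path* has its first vertex in $A$ and all its other vertices, of which there is at least one, in $Q$. A non-root class $\alpha$ is *$m$-thin* if the following holds. For every connected set $A\ni z_\alpha$ in $H_\alpha$ and every component $Q$ of $H_\alpha-A$, some set $U_Q$ of at most $m$ vertices meets all $A$–$Q$ paths that end at a terminal.

**Lemma 9.** *Merge a downward chain of classes into one class. If they induce $C$-tame graphs, the merged class induces a $C'$-tame graph, where $C'$ depends only on $C$. If they are $m$-thin, so is the merged class.*

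*Proof.* The gates between consecutive classes of the chain form a set of width at most 2, so Lemma 8 gives the first claim.

For the second, take $A$ and $Q$ in the merged class, with $Q$ adjacent to $A$. Let $\alpha$ be the first class of the chain that meets $Q$. Since gates separate the chain, $A$ contains $z_\alpha$, and both $A$ and $Q$ restrict to connected sets in $H_\alpha$. If $Q$ reaches the next class, it contains that class's gate, and $A$ does not reach that class. So every $A$–$Q$ path to a terminal begins with such a path in $H_\alpha$. ∎

We first treat one class whose prizes stand for the parts of the graph below its terminals.

**Lemma 10.** *Let $\alpha$ be the root or an $m$-thin class, with $H[\alpha]$ $C$-tame. Take an instance on $H_\alpha$ in which $z_\alpha$ has no pointer. Suppose the prizes lie on terminals, are bounded by caps $\bar c_y$, and every vertex has influence at most $\lambda$ under these caps. Allow counted and charged moves with origins in $\alpha$, and two further steps:*

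1. *one* free move, *which activates $z_\alpha$ and is ignored in $\Gamma$, $\kappa$ and $J$;*
2. repricings, *each of which replaces one prize by a random value in $[0,\bar c_y]$ of no larger conditional expectation, independently of the pointers of the inactive vertices.*

*Then $\Gamma\le C_2(\lambda\kappa+J)$, where $C_2$ depends only on $C$ and $m$.*

*Proof.* By Lemma 8, $H_\alpha$ is tame. Let $C_1$ be its constant in Lemma 5. First allow discards but no other repricings.

Let $I$ be the residual instance just before the free move, or at the end if there is no such move. Use the subscript 1 for the run up to then. Extend that part by seeding a set that attains $N_{C_1\lambda}(I)$. Since initially $N_\lambda=0$, Lemma 5 gives
$$\Gamma_1+\mathbf E\,N_{C_1\lambda}(I)\le C_1(\lambda\kappa_1+J_1).\tag{2}$$

The free move activates a connected set $A\ni z_\alpha$ and leaves an instance $I'$. We can sample $I'$ by sampling $I$ and redrawing each remaining pointer that leads into $A$, conditioned to avoid $A$.

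Suppose the new walk of a terminal meets a set $S$. Then it lies in a component $Q$ of $H_\alpha-A$ that meets $S$. Either its old walk also meets $S$, or its old walk stays in $Q$ until it steps into $A$. In the second case the old walk meets $U_Q$. Consequently
$$\sigma_{I'}(S)\le\sigma_I\Big(S\cup\bigcup_{Q\cap S\ne\emptyset}U_Q\Big),$$
where vertices absent from $I$ are omitted. The set on the right has at most $(m+1)|S|$ vertices. So $N_{\lambda'}(I')\le N_{C_1\lambda}(I)$ for $\lambda'=(m+1)C_1\lambda$. Apply Lemma 5 at price $\lambda'$ to the rest of the run and combine with (2). This gives the claim with some constant $C_2$.

Now allow repricings. A state $s$ consists of the residual pointer distributions and whether the free move has been used. For a set $\xi$ of terminals, put prize $\bar c_y$ on each $y\in\xi$ and zero elsewhere. Let $\Phi(s,\xi)$ be the supremum of $\Gamma-C_2(\lambda\kappa+J)$ over runs from $s$ of the kind just treated. It is zero at the initial state. It is nondecreasing in $\xi$, because prizes can be discarded.

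Define $\Phi(s,c)$ by averaging over a random $\xi$ that contains each $y$ independently with probability $c_y/\bar c_y$, ignoring terminals with cap zero. This function is affine and nondecreasing in each prize, so a repricing does not increase its expectation. For any move and any $\xi$,
$$\Phi(s,\xi)\ge\mathbf E[\text{contribution of the move}+\Phi(s',\xi)].$$
The contribution is affine in the prizes, so the same inequality holds for $c$. Summing over the run gives $\Gamma-C_2(\lambda\kappa+J)\le0$. ∎

**Lemma 11.** *Suppose $H$ has a gated partition in which every class induces a $C$-tame graph and every non-root class is $m$-thin. Then $H$ is $C'$-tame, where $C'$ depends only on $C$ and $m$.*

*Proof.* Fix an instance with all influences at most 1, and a run.

**Step 1: preparation.** For a non-root class $\alpha$ and a proper descendant $\beta$, let
$$\rho_\alpha(\beta)=\Pr[\text{the walk of }z_\alpha\text{ meets }\beta\mid z_\alpha\text{ points into }\alpha],$$
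taken to be zero if the condition has probability zero. These events are disjoint for incomparable descendants, so those with $\rho_\alpha(\beta)>1/2$ form a downward chain. Working from the top, merge each such chain into $\alpha$, and continue with the children of the merged class. By Lemma 9, after changing $C$ once, we may assume that $\rho_\alpha(\beta)\le1/2$ for every non-root $\alpha$ and every child $\beta$.

Carry out each move in *stages*. Let its origin $u_0$ lie in $\alpha_0$, whose ancestors are $\alpha_1,\alpha_2,\dots$. Put $u_i=z_{\alpha_{i-1}}\in\alpha_i$.

- Stage 0 is the cascade inside $D_{\alpha_0}$.
- Stage $i\ge1$ tests the edges from $D_{\alpha_{i-1}}$ to $u_i$. If one succeeds, it runs the cascade inside $D_{\alpha_i}$.

The move ends when a stage fails or $u_i$ is already active. Within stage $i$, we finish the tests inside $\alpha_i$ first and then descend class by class. Thus the run induced on $H_\alpha$ consists of the stages of class $\alpha$ and one possible free move, which occurs when $z_\alpha$ becomes active.

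**Step 2: going up.** We declare each stage counted or charged. Let $\kappa^*$ be the expected number of successful counted stages, and $J^*$ the expected gain of the charged stages. We will arrange that
$$\kappa^*\le20\kappa,\qquad J^*\le401J.\tag{3}$$

Between moves, for a non-root class $\alpha$ with inactive gate, put
$$\Theta_\alpha=\sum_{\beta\text{ child of }\alpha}(\hat\rho_\alpha(\beta)-\tfrac12)_+^2.$$
Put $\Theta_\alpha=0$ if the gate is active. At most one term is nonzero, and initially all terms are zero. Call $\alpha$ *hot* if $\Theta_\alpha>1/16$, that is, if some child has $\hat\rho_\alpha(\beta)>3/4$.

After each seed move, permanently *mark* the class of its last successful stage and the parent of that class. A class is *exposed* if it is hot and unmarked.

All stages of probes are charged. Stage $i$ of a seed is charged if $i\ge2$ and both $\alpha_{i-1}$ and $\alpha_{i-2}$ are exposed at the start of the move. All other stages are counted.

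*The bound on $\kappa^*$.* Consider a successful counted stage $i\ge2$. For some $j\in\{i-1,i-2\}$, the class $\alpha_j$ is marked or not hot, and its gate $u_{j+1}$ is activated in this move. Each such $j$ accounts for at most two stages.

The gate of a marked class is activated at most once. So marked classes account for at most $4\kappa$ stages in expectation.

If $j\ge1$ and $\alpha_j$ is not hot, then
$$\hat h(u_0,u_{j+1})\le\hat\rho_{\alpha_j}(\alpha_{j-1})\,\hat h(u_0,u_{j-1})\le\tfrac34\hat h(u_0,u_{j-1}).$$
The sequence $\hat h(u_0,u_j)$ is nonincreasing. Summing separately over odd and even $j$, and adding $j=0$, the move activates at most $3+3+1$ gates $u_{j+1}$ of non-hot classes in expectation. Hence $\kappa^*\le(2+14)\kappa+4\kappa$.

*The bound on $J^*$.* Fix $v$, and follow the run until its prize is discarded. A *side class* of $v$ is a class $\alpha$ such that $v\notin D_\alpha$ but $v\in D_{\alpha^+}$ for its parent $\alpha^+$. The sets $D_\alpha$ of the side classes are disjoint. A vertex $v$ activated in stage $i\ge2$ lies in $D_{\alpha_i}\setminus D_{\alpha_{i-2}}$. So one of $\alpha_{i-1},\alpha_{i-2}$ is a side class of $v$, and the activation path meets it.

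For a side class $\alpha$, let $F_\alpha=\hat h(\alpha,v)\Theta_\alpha$. Set it to zero when $\alpha$ is marked, unless $\alpha$ was exposed earlier, and freeze it when $\alpha$ is first exposed. At that moment $\hat h(\alpha,v)\le16F_\alpha$. Thus the probability that $v$ is collected in a charged stage of a seed is at most $16\sum_\alpha\mathbf EF_\alpha$, evaluated at the end.

If the origin of a move is outside $D_\alpha$, then either $z_\alpha$ is activated or $\Theta_\alpha$ is unchanged. For a seed inside $D_\alpha$, there is only one further possibility, namely that $\alpha$ is marked. By Lemma 6, neither kind of move increases $\mathbf EF_\alpha$.

It remains to consider a probe in $D_\alpha$, which concerns at most one side class. Let $g$ be the probability that it activates $v$. Put $B=\hat h(\alpha,v)$, which we may assume positive. Let $\rho$ be the vector of the values $\hat\rho_\alpha(\beta)$ over the children $\beta$. Then $B_\beta:=\hat h(\beta,v)=B\rho_\beta$. Use primes for values after the move and $\Delta$ for changes, and put
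$$\delta=B'(\rho'-\rho)=(\Delta B_\beta)_\beta-\Delta B\,\rho.$$
Regarding $\Theta$ as a function of $\rho$, we have
$$B'\Theta(\rho')\le B'\Theta(\rho)+\nabla\Theta(\rho)\cdot\delta+B'\|\rho'-\rho\|^2.$$
The gradient has at most one nonzero entry, which lies in $[0,1]$. So the second term has expectation at most $g$, by Lemma 6.

If $B'\ge B/2$, the third term is at most $2\|\delta\|^2/B$. Otherwise it is at most $2B'\le4(\Delta B)^2/B$. In both cases it is at most
$$\frac4B\Big((\Delta B)^2+\sum_\beta(\Delta B_\beta)^2\Big).$$
By Lemma 6 and $\sum_\beta B_\beta\le B$, this has expectation at most $24g$. So a probe raises $\sum_\alpha\mathbf EF_\alpha$ by at most $25g$. Summing over $v$ with weights $c_v$ gives $J^*\le J+400J$, proving (3).

**Step 3: going down.** For a terminal $y$, let $D_y$ be the union of the sets $D_\beta$ with gate $y$. For $v\in D_y$, let $q(y,v)$ be the conditional probability that $v$ is inactive and its walk reaches $y$. Set it to zero once $y$ is active. While $y$ is inactive, only moves originating in $D_y$ change this value. We update it when their cascade inside $D_y$ is complete, before $y$ is tested.

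Fix $K>e$ and $v$, and again follow the run until the prize of $v$ is discarded. Let $y_1,y_2,\dots$ be the successive gates above $v$. Put $q_j=q(y_j,v)$ and $h_j=h(y_j,v)$, ignoring gates with $h_j=0$.

For each range $(K^{-r-1},K^{-r}]$ containing some $h_j$, the first gate with $h_j$ in that range is its *monitor*. When a monitor has $q_j>Kh_j$, *retire* $(y_l,v)$ for all gates $y_l$ of its range. A walk from $v$ to $y_l$ passes the monitor, so every unretired pair satisfies
$$q(y_l,v)\le K^2h(y_l,v).\tag{4}$$

Consider the sum of $\psi_{h_j}(q_j)$ over the monitors, freezing each term at retirement. We claim that a move raises its expectation by at most $24g$, where $g$ is the probability of activating $v$.

Let $y_i$ be the first gate for which the origin lies in $D_{y_i}$. For $j<i$, or for all $j$ if there is no such gate, $q_j$ stays the same or becomes zero. For $j=i$, apply Lemma 6 to the part of the move inside $D_{y_i}$. By (1), this contributes at most $3g$.

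For $j>i$, all values $q_j$ are multiplied by the same random factor $a'/a$, where $a$ and $a'$ are the values of $q_{i+1}$ before and after the move. Indeed, if $y_i$ is activated, they all become zero. Otherwise no pointer used by a walk from $y_{i+1}$ to $y_j$ is tested. We may assume $a>0$. By Lemma 6 and (1), the unretired monitors with $j>i$ contribute at most
$$3g\sum_j\frac{q_j^2}{a\max(q_j,h_j)}.$$
Here $q_j\le\min(a,Kh_j)$, and the $h_j$ lie in distinct ranges. The terms with $h_j\ge a$ are at most $a/h_j$ and sum to at most 3. The others are at most $\min(1,Kh_j/a)$ and sum to at most 4. This proves the claim.

As in Lemma 7, the probability that $v$ is collected through a retired pair is at most $24\gamma_v/(\ln K-1)$.

Call the gain of a stage of class $\alpha$ in $D_\alpha\setminus\alpha$ *descending*. Such gain passes from a terminal $y$ of $\alpha$ into $D_y$. Let $\Lambda$ be the expected descending gain for which $(y,v)$ is retired when $y$ is activated, and let $\Gamma_\downarrow$ be the rest. We have shown that
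$$\Lambda\le\frac{24\,\Gamma}{\ln K-1}.\tag{5}$$

**Step 4: summing over the classes.** In the run induced on $H_\alpha$, give each terminal $y$ the prize $\sum_vc_vq(y,v)$, summed over the undiscarded $v\in D_y$ with $(y,v)$ unretired. This is the conditional expectation of the corresponding descending gain when $y$ is activated. By Lemma 6, it changes only by repricings. By (4), it is bounded by
$$\bar c_y=K^2\sum_{v\in D_y}c_vh(y,v).$$
Paths in $H_\alpha$ to $y$ concatenate with paths from $y$ into $D_y$. So all influences under these caps are at most $K^2$. Summing Lemma 10 over the classes gives
$$\Gamma_\downarrow\le C_2(K^2\kappa^*+J^*).$$

Finally, apply Lemma 5 with $\lambda=1$ to each $H[\alpha]$ with its own prizes. Tests from $z_\alpha$ are charged probes, and their gain is descending gain. Hence
$$\Gamma\le C_1(\kappa^*+J^*+\Gamma_\downarrow+\Lambda).$$
The constant $C_1$ does not depend on $K$. Choose $K$ so that $C_1\Lambda\le\Gamma/2$ by (5), and use (3). ∎

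### 3.4 The Structure of Graphs without Large Towers

Fix the order $n$. Towers may now mix the three types of gadget. A minor model of a tower is *rooted at $z$* if $z$ lies in the branch set of the root. A connected graph is *$d$-rich* if it has a model of a tower of order $n$ and depth $d$ rooted at each of its vertices. Every connected supergraph of a $d$-rich graph is $d$-rich, since we can extend the root's branch set along a path.

**Lemma 12.** *For every $r$ there is $M(r)$ with the following property. Let $A$ and $Q$ be disjoint connected sets with $M(r)$ disjoint $A$–$Q$ paths, and let $z\in A$. Then $A\cup Q$ contains a model of a gadget of order $r$ rooted at $z$, in which each output's branch set contains the last vertex of one of the paths.*

*If we drop the requirement on $z$, the gadget can be taken to be a ladder or a fan in either of two cases: the first vertices lie on one path in $A$, or the parts of the paths in $Q$, once contracted, lie on one path in $Q$.*

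*Proof.* Contract the parts in $Q$. This gives a matching between $A$ and $Q$, whose ends we call special. A minimal tree containing a given root and many special vertices has many leaves, or a path from the root with many special vertices. So it contracts to a large star or a long path on the root and special vertices.

Apply this first in $A$ and then in $Q$, keeping the matching edges whose ends both survive. Two stars give a theta, and a star in $A$ with a path in $Q$ gives a fan. For two paths, the Erdős–Szekeres theorem gives a ladder, after reversing the second path if necessary.

The remaining case is a path $a_0a_1\cdots$ matched to a star with center $b_0$. Use $\{a_0,a_1,b_1,b_0\}$ as the new root and $a_2$ as the new $b_0$. For $i\ge1$, use $b_{2i+1}$ as the new $a_i$ and $\{a_{2i+1},a_{2i+2},b_{2i+2}\}$ as the new $b_i$. This is a fan.

In the two special cases, one side is a path from the outset, so no theta arises. ∎

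Fix $d$, and let $\mathcal T_0$ be the class of $d$-rich graphs. Following [GJNW23], let $\mathcal T_{i+1}$ consist of the connected graphs with three disjoint subgraphs from $\mathcal T_i$, any two of which are joined by a path avoiding the third.

**Lemma 13.** *(a) Let $H\in\mathcal T_{i+r}$ and $z\in V(H)$. Then $H$ contains a subdivided complete binary tree of height $i$, with a path from $z$ to its root. Its leaves lie in disjoint subgraphs from $\mathcal T_r$, which meet the tree and the path nowhere else.*

*(b) If $H$ is connected, has treewidth less than $t$, and has no subgraph in $\mathcal T_{i+1}$, then some set of width at most $t$ meets every subgraph in $\mathcal T_i$.*

*Proof.* (a) For $i\ge1$, the vertex $z$ can reach one of the three subgraphs without meeting the other two. So it is joined to those two by a tree that meets each only in a leaf. Recurse from these two leaves.

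(b) By [GJNW23, Lemma 3.2], $H$ has an optimal tree decomposition in which the bags on either side of any tree edge together induce a connected graph. Call a side *occupied* if some subgraph from $\mathcal T_i$ avoids all bags on the other side.

The edges with both sides occupied form a subtree. If it had three leaves, we would obtain three disjoint subgraphs from $\mathcal T_i$, any two joined through a connected side avoiding the third. So this subtree is a path or is empty. If it is empty, take instead a node that lies on every occupied side.

In either case, the bags of the chosen path or node meet every subgraph from $\mathcal T_i$. Their union has width at most $t$: add to each of these bags the bags of the branches hanging from it. ∎

**Lemma 14.** *There is $i^*=i^*(n)$ with the following property. Let $H$ be connected, with a block that meets every $d$-rich subgraph. If $H$ has a subgraph in $\mathcal T_{i^*}$, then $H$ is $(d+1)$-rich.*

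*Proof.* Put $M=M(2n+2)$. By Lemma 13(a), $H$ has a subdivided binary tree $T$, as deep as we need, with disjoint subgraphs from $\mathcal T_2$ at its leaves. Contract these subgraphs to vertices, called *tips*.

No single vertex separates two other tips. Deleting a tip leaves the rest of $T$ connected. Deleting any other vertex leaves the rest of the block connected, and all contracted subgraphs meet that block.

We first find a ladder or fan of order $2n+2$ with a tip in the branch set of each output. Write $T_u$ for the subtree rooted at $u$. An *escape from $T_u$* is a path from $T_u$ to $T-T_u$ with no inner vertex in $T$. For a non-root branch vertex $u$, follow a downward path $R$ through $2M$ consecutive branch vertices, starting at $u$. Let $S_1,\dots,S_{2M}$ be the subtrees rooted at their children off $R$, in the unsubdivided tree.

*Case 1: for some $u$, an escape from $T_u$ starts in every $S_j$ with $j$ odd.* Let $A$ consist of $T-T_u$, these escapes, the odd subtrees, and their connecting paths up to but excluding $R$. Let $Q$ consist of $R$, the even subtrees, and their connecting paths. For each $j\le M$, take a path that enters $R$ from the branch of $S_{2j-1}$, follows $R$ to the branch of $S_{2j}$, and descends to a tip. Lemma 12 gives the ladder or fan.

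*Case 2: otherwise.* Repeatedly descend into a subtree $S_j$ in which no escape starts. This gives nested subtrees $T^1\supset\dots\supset T^{2M+1}$ such that no escape from $T^j$ starts in $T^{j+1}$. Consider the connected layers
$$T-T^1,\quad T^1-T^2,\quad\dots,\quad T^{2M+1}.$$
Every path from the first layer to the last meets every layer. Each layer contains a tip, and the first and last contain at least two. By Menger's theorem, there are two disjoint paths $P_1,P_2$ between the first and last layers.

In each of the $2M$ inner layers, follow a path from a tip until it first meets $P_1\cup P_2$. By symmetry, assume that at least $M$ of these meet $P_2$. Put $A=V(P_1)$, and let $Q$ be the component outside $A$ that contains $P_2$. These $M$ tips lie in $Q$. Joining each of them to $A$ within its layer gives $M$ disjoint $A$–$Q$ paths. Lemma 12 again gives the ladder or fan.

Now undo the contractions. An output has at most three neighbors in the gadget. After pruning its branch set, at most three edges of the model meet its chosen tip.

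Any three vertices of a graph in $\mathcal T_2$ lie in a connected subgraph that is disjoint from, and adjacent to, a $d$-rich subgraph. Indeed, Lemma 13(a) joins the first vertex to four pendant $d$-rich subgraphs, and connecting the other two vertices uses at most two of them. So we obtain a ladder or fan of order $2n+2$ with disjoint $d$-rich subgraphs hanging from its outputs.

Take any vertex $z$ of this structure. Split the structure into the halves with indices at most $n+1$ and at least $n+2$. Contract the half containing $z$ into a new root, together with the nearest $a_j$ of the other half, and with $a_0$ in the case of a fan. Use the corresponding $b_j$ as the new $b_0$. This leaves a gadget of order $n$ rooted at $z$, with $d$-rich subgraphs at its outputs. Hence the structure, and therefore $H$, is $(d+1)$-rich. ∎

**Lemma 15.** *Graphs of treewidth less than $t$ with no $d$-rich subgraph are $C(n,t,d)$-tame.*

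*Proof.* For $d=0$ the graph is empty. Assume the claim for $d$. By Lemma 13(b), Lemma 8 and induction on $i$, graphs of treewidth less than $t$ with no subgraph in $\mathcal T_i$ are tame, with a constant depending on $n,t,d,i$.

Let $G$ have treewidth less than $t$ and no $(d+1)$-rich subgraph. We may assume that it is connected. Root it at a vertex $r$. For a block $B$, let $z_B$ be its vertex nearest to $r$, and let $D_B$ be the component of $G-z_B$ containing $B-z_B$. Call $B$ *heavy* if $D_B$ is $d$-rich. Every block above a heavy block is heavy.

Form a gated partition as follows. A heavy block $B$ gives a class with gate $z_B$, consisting of $D_B$ without the sets $D_{B'}$ of the heavy blocks below it. The remaining vertices form the root class.

Deleting $r$ from the root class leaves no $d$-rich subgraph, so this class is tame by Lemma 8. For the class $\alpha$ of a heavy block $B$, every $d$-rich subgraph of $H_\alpha$ meets $B$. By Lemma 14, $H_\alpha$ has no subgraph in $\mathcal T_{i^*}$, so it is tame.

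Suppose a non-root class $\alpha$ is not $M(n)$-thin. Menger's theorem gives $M(n)$ disjoint $A$–$Q$ paths ending at terminals, with $z_\alpha\in A$. A $d$-rich subgraph hangs below each terminal. By Lemma 12, $D_\alpha\cup\{z_\alpha\}$ contains a model of a tower of depth $d+1$ rooted at $z_\alpha$.

Two incomparable classes of this kind would make $G$ itself $(d+1)$-rich. Indeed, any vertex lies outside $D_\alpha$ for one of them, and $G-D_\alpha$ is connected. So all classes that are not thin lie on one chain from the root. Merge this chain into the root class by Lemma 9, and apply Lemma 11. ∎

*Proof of Theorem 1.* A tower of depth $d_1+d_2+d_3$ has, for some $i$, a rooted model of a tower of depth $d_i$ that uses only gadgets of type $i$. This is trivial if some $d_i=0$. Otherwise, let the top gadget have type 1, say, and apply induction to the subtowers with $(d_1-1,d_2,d_3)$. Either all of them yield type 1, and we add the top gadget, or one of them yields another type.

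Therefore a graph $G$ without the three minors has no $3n$-rich subgraph. Graphs that exclude a fixed planar graph as a minor have bounded treewidth [RS86], and $\mathsf L_n$ is planar. By Lemma 15, $G$ is tame with a constant depending only on $n$.

Take $\lambda=\mathrm{OPT}_N/k$. Submodularity gives $\sigma(S)\le\lambda|S|$ for $|S|\ge k$, so $N_\lambda\le\mathrm{OPT}_N$. An adaptive policy is a run with $\kappa\le k$ and $J=0$. By Lemma 5,
$$\mathrm{OPT}_A\le C_1(N_\lambda+\lambda k)\le2C_1\,\mathrm{OPT}_N.\qquad∎$$

## 4 Adaptivity Gap for Towers

In a deep tower, one seed can start a critical branching process that visits many gadgets in expectation while collecting little. Occasionally it reveals a gadget in which another seed is unusually valuable.

*Proof of Theorem 2.* Use gadgets of the given type and of order $m\ge4$, and put $\varepsilon=1/m$. Direct the edges among the $a_i$ away from $a_0$, with weight $\theta$. Direct the edges among the $b_i$ away from $b_0$, with weight $\varepsilon$. Give $a_i\to b_i$ weight $1-\varepsilon$, and give the edge from an output to its subtower weight 1. All reverse weights are zero.

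Let $f(u)$ be the expected number of outputs of its gadget that $u$ activates. Then $1\le f(b_i)\le1/(1-\varepsilon)$ for $i\ge1$, and $f(b_0)\le1$. The value $f(a_0)$ is zero at $\theta=0$. At $\theta=2/3$ it is at least $\frac34\sum_{i=1}^4(2/3)^i>1$. So we can choose $\theta\in(0,2/3]$ with $f(a_0)=1$. For $i\ge1$ we then have $f(a_i)\le1/(1-\theta)\le3$.

Take a tower of depth $D=\lceil2/(\theta\varepsilon)^m\rceil$, and let $W$ be its number of vertices. Attach $W$ new leaves, by edges of weight 1, to each subtower of depth 0. Take $R$ disjoint copies and set $k=2R$. The resulting graph is a minor of a larger tower of the same type, so it belongs to the class.

The root of any subtower activates one depth-0 subtower in expectation, and any vertex activates at most three. Hence every influence is at most $4W$, and
$$\mathrm{OPT}_N\le8WR.$$

The adaptive policy first seeds the $R$ roots. Call a gadget *lucky* if all its $a_i$ and none of its $b_i$ become active. Given that its root is active, this has probability $(\theta\varepsilon)^m$. Each level of each copy has one active gadget root in expectation. So each copy has at least two lucky gadgets in expectation. By the law of large numbers, for large $R$ there are at least $R$ lucky gadgets with probability at least $1/2$.

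In that case the policy seeds $b_0$ in $R$ lucky gadgets. The in-weights of each output sum to 1, and its edge from $a_i$ is known to be blocked. So each such seed activates all $m$ outputs with certainty. The subtowers below these outputs are disjoint and unexplored. Each seed therefore gains at least $mW$ in expectation.

Thus $\mathrm{OPT}_A\ge RmW/2$, and the gap is at least $m/16$. Since $m$ is arbitrary, the theorem follows. ∎

## 5 Discussions and Open Questions

None of the three families can be omitted from Corollary 3. Ladder towers are outerplanar, while large fans and thetas have a $K_{2,3}$ minor. Theta towers have no cycle longer than 6, while large ladders and fans do. Every 2-connected minor of a fan tower becomes a forest of caterpillars after deleting one vertex, which fails for the blocks of large ladders and thetas.

The theorems also show that, on a minor-closed class, the gap is bounded for all adaptive policies as soon as it is bounded for policies with two batches.

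Our constants are large, because the proof nests many applications of Lemma 8. We leave two questions open.

**Question 1.** Is the gap polynomial in the pathwidth?

**Question 2.** The lower bound uses specially chosen weights. Which graph classes have bounded gap when the weights are fixed to $p_{u,v}=1/\deg(v)$?
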